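# Stable Encoding of $n$-State Automata in Noisy Recurrent Neural Networks with $n^{1/2+o(1)}$ Sigmoid Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to encode any deterministic finite-state automaton (DFA) with $n$ states over a fixed alphabet in a second-order recurrent network with $n^{1/2+o(1)}$ sigmoid neurons, and we prove that the encoding is stable under adversarial noise of constant strength. The network reads one symbol per update and answers without delay. It classifies every string correctly even if, before each update, an adversary overwrites a constant fraction of the neurons or shifts every neuron by a constant amount. All weights lie in $\{-H,0,+H\}$, all biases equal $-H/2$, and the weight strength $H$ need not grow with the DFA. We also prove that the exponent $1/2$ is optimal for arbitrary real weights, and that the tolerable noise level must depend on the alphabet size.

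## 1 INTRODUCTION

A DFA with $n$ states can be stably encoded in a second-order recurrent network with $n+1$ sigmoid neurons, weights in $\{-H,0,+H\}$ and biases $-H/2$, provided $H$ is large enough in terms of $n$ [Omlin and Giles, 1996a, Omlin and Giles, 1996b]. Encodings of linear size exist for many other architectures and discriminant functions [Carrasco et al., 2000]. For hard-limiting neurons and a fixed alphabet, $\Theta(\sqrt n)$ neurons are necessary and sufficient [Indyk, 1995, Horne and Hush, 1996], which improves on [Alon et al., 1991]. Such networks can be converted to sigmoid networks [Šíma, 1997] and made to tolerate bounded noise [Maass and Orponen, 1998], at a noise level that depends on the network being converted. Simulations of attractor networks indicate a capacity that is linear for dense state codes and nearly quadratic for sparse ones [Cotteret et al., 2024]. A sparse code, however, is erased by silencing a vanishing fraction of the neurons.

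We prove that the square-root exponent can be attained in real time, with the weight alphabet of Omlin and Giles, at a noise level and a weight strength that are both independent of $n$. Adversarial faults have been studied for Boolean circuits [Gál and Szegedy, 1995], and a recent scheme tolerates $N^{1-o(1)}$ faults per step among $N$ bits [Anshu et al., 2026]. Our setting requires a constant fraction of faults and permits no slowdown.

We borrow several ideas. Splitting a state into two halves is the usual route to square-root bounds. Restoration by majority votes is due to [von Neumann, 1956], and computing on products of codes to [Spielman, 1996]. We also use expander codes [Sipser and Spielman, 1996], testing and self-correction of linear functions [Blum et al., 1993], local decoding of polynomials [Gemmell and Sudan, 1992], and direct product codes [Alon et al., 1992, Impagliazzo et al., 2010]. The main new ingredient is a table look-up that takes $o(\log n)$ steps at a fixed noise level.

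## 2 ENCODING DFA DYNAMICS

### 2.1 Finite State Automata

We write $M=\langle\Sigma,Q,R,F,\delta\rangle$ for a DFA with alphabet $\Sigma=\{a_1,\dots,a_m\}$, state set $Q$ of size $n$, start state $R$, accepting set $F$ and transition function $\delta$, extended to strings as usual. Asymptotic statements refer to fixed $m$ and $n\to\infty$.

### 2.2 Recurrent Network

For a real vector $x$ indexed by a finite set $X$, we use the root-mean-square norm
$$\|x\|=\Big(\frac1{|X|}\sum_{i\in X}x_i^2\Big)^{1/2}.$$
Norms of linear maps are the induced operator norms. Two vectors are *$\gamma$-close* if their distance is at most $\gamma$.

A network has $N$ neurons and an initial state $S^0\in[0,1]^N$. On symbol $a_k$ it performs the update
$$S_i^{t+1}=h\Big(b_i+\sum_jW_{ijk}\,(S_j^t+e_j^t)\Big),\qquad h(x)=\frac1{1+e^{-x}},\tag{1}$$
where the perturbation $e^t$ is chosen by an adversary with complete information. A string of length $T$ is accepted if the output neuron satisfies $S_0^T>1/2$. With $e^t=0$ this is the model of [Omlin and Giles, 1996a].

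### 2.3 Encoding Algorithm

We split each DFA state into two halves $u$ and $v$. A dense weight matrix maps a code for $u$ to an encoded row of the transition table, with about $\sqrt n$ entries. Entry $v$ must then be selected from this row. The adversary can erase any small set of neurons, so we spread the wanted entry gradually while discarding the others.

If selection takes $L$ updates, the network prepares answers for the $m^{O(L)}$ strings that could arrive in the meantime. Discarding a constant fraction of the row per update would give $L=\Theta(\log n)$ and increase the exponent. Sections 3.1–3.3 achieve $L=o(\log n)$ in an intermediate model of register programs. Section 3.4 hides this latency, and Sections 3.5 and 3.6 translate programs into weights.

## 3 ANALYSIS

Besides the Chernoff–Hoeffding bounds, we use three standard facts. The letter $C$ denotes constants which may change from line to line.

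**(F1)** A $p\times p'$ matrix with independent centered entries in $[-1,1]$ has largest singular value at most $C(\sqrt p+\sqrt{p'}+t)$ with probability at least $1-2e^{-t^2}$. If the entries are uniform signs and $p\ge p'$, then with the same probability all singular values lie within $C(\sqrt{p'}+t)$ of $\sqrt p$ [Vershynin, 2018, Theorems 4.4.5 and 4.6.1].

**(F2)** Let $f$ be a symmetric function of $s$ independent identically distributed variables, with values in $[0,1]$ and mean $\mu$. Its conditional expectation given $j$ of the variables has variance at most $(j/s)\operatorname{Var}f\le j\mu/s$ [Hoeffding, 1948].

**(F3)** Let $\operatorname{clip}(x)=\max(-1,\min(1,x))$. Every continuous function on a cube is a uniform limit of linear combinations of clipped affine functions [Cybenko, 1989].

### 3.1 Register Programs

**Definition 3.1.1** *A register is a vector with entries in $[-1,1]$. A step of gain $K$ replaces at most $K$ registers $w_j$ by at most $K$ new ones, each of the form*
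$$f(v_1,\dots,v_K),\qquad v_i=\operatorname{clip}\Big(b_i+\sum_jA_{ij}w_j\Big),\qquad\|A_{ij}\|,\|b_i\|\le K.\tag{2}$$
*Here $f$ is the multilinear extension of a Boolean function on $\{\pm1\}^K$, and $f$ and $\operatorname{clip}$ act entrywise. A program is a sequence of steps, and its width is the largest length of a register. In a $\nu$-run, an adversary moves each register by at most $\nu$, within its cube, after each step. A $0$-run is called exact.*

Steps are $K^3$-Lipschitz. Hence a $\nu$-run of $c$ steps that starts $\gamma$-close to $x$ ends within
$$C(K,c)\,(\gamma+\nu)\tag{3}$$
of the exact run from $x$, whatever the width.

We use the following observations freely.

1. The map $w\mapsto w\circ\pi$ has norm at most $\sqrt c$ if $\pi$ sends the uniform distribution to one of density at most $c$. Averaging over one factor of a product index set has norm 1. In particular, a tensor product of boundedly many registers takes one step.
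2. The function $f$ may vary from entry to entry, since its truth table can be supplied through constant arguments. Likewise, programs of equal shape can be applied to all blocks of a register in parallel.
3. All registers may be given the same length. We repeat each entry as often as fits, ignore the remainder, and read by averaging. This changes gain and noise by constant factors.

We identify signs with elements of $\mathbb F_2$. The *Hadamard word* of $a\in\mathbb F_2^s$ is $\chi_a(z)=(-1)^{a\cdot z}$, $z\in\mathbb F_2^s$. These words form an orthonormal basis, and $\chi_a\otimes\chi_b=\chi_{(a,b)}$.

**Lemma 3.1.1** *Given vectors $T_a\in\{\pm1\}^X$ for $a\in\mathbb F_2^s$, there is a two-step program of absolutely bounded gain and width $O(2^s+|X|)$ whose exact run maps $\chi_a$ to $T_a$.*

Proof: Repeat the entries of $T_a$ until $|X|\ge2^s$. Choose independent random sign vectors $Z_a$. By (F1), there is a choice for which both linear maps $\chi_a\mapsto Z_a$ and $\chi_a\mapsto Z_aT_a$ (entrywise product) have norm at most $C$. Multiply their outputs, and then average the repetitions. ∎

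**Lemma 3.1.2** *For each $c\in\mathbb F_2^s$, let $v^{(c)}$ be an expression of the form $v_i$ in (2), with register lengths independent of $c$ and at most $p$. There is a three-step program of gain $O(K)$ and width $2^sp$ whose exact run computes $v^{(c)}$ from $\chi_c$ and the $w_j$.*

Proof: Form the registers $w_j\otimes\chi_c$. The linear maps defined by $w\otimes\chi_c\mapsto(A_j^{(c)}w)\otimes\chi_c$ and $\chi_c\mapsto b^{(c)}\otimes\chi_c$ have norm at most $K$, because the $\chi_c$ are orthonormal. Since clip is odd, the clipped sum of their outputs is $v^{(c)}\otimes\chi_c$. Multiply by $\chi_c$ in the same step, and then average. ∎

### 3.2 Restoration of Noisy Signals

**Lemma 3.2.1** *There is an absolute constant $\sigma>0$ with the following property. For every $P$ there is an $\mathbb F_2$-linear encoding $\Phi$ of $P$ bits by $2P$ bits, which include the message bits, together with decoders $\mathrm{Dec}_t$, $t\ge1$, such that:*

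*(a) each output of $\mathrm{Dec}_t$ reads at most $C(t)$ inputs, and each input is read at most $C(t)$ times;*

*(b) for each set $E$ of positions of density at most $\sigma$, there is a set $E'$ with $|E'|\le4^{-t}|E|$ such that $\mathrm{Dec}_t(w)$ agrees with a codeword outside $E'$ whenever $w$ agrees with it outside $E$.*

Proof: We follow [Sipser and Spielman, 1996]. If $2\sigma P<1$, then $E$ is empty and there is nothing to prove. Otherwise, take 64 groups of $\lfloor P/128\rfloor$ parity checks, and join each of the $2P$ bits to a random check in each group. The probability that some set of $j$ bits meets fewer than $62j$ checks is at most
$$(2eP/j)^j\,2^{64j}\,(j/\lfloor P/128\rfloor)^{2j}\le(Cj/P)^j.$$
For small $\sigma$, the sum over $1\le j\le4\sigma P$ is below 1. Fix a graph with no such set, and split its checks into pieces of at most 256 bits. Expansion is preserved, and at most $P$ checks result. Choose a $P$-dimensional space of solutions and encode it systematically.

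The decoder $\mathrm{Dec}_1$ replaces each bit by the majority of the 64 values predicted by its checks. Let $E'$ consist of the bits for which at least 32 checks contain another bit of $E$. All other bits are decoded correctly.

Suppose $T\subseteq E'$ and $|T|\le|E|$, and put $U=T\cup E$. By expansion, at most $4|U|\le8|E|$ edges lead from $U$ to checks with two or more neighbors in $U$. Each bit of $T$ supplies at least 32 of these edges, so $|T|\le|E|/4$. It follows that $|E'|\le|E|/4$. Iteration gives $\mathrm{Dec}_t$. ∎

Fix $\rho>0$ with $4\rho^2\le\min(\sigma,1/32)$. If $w$ is $\rho$-close to a sign vector $x$, then $\operatorname{clip}(2w)=x$ outside a set of density at most $4\rho^2$. The multilinear extension of $\mathrm{Dec}_t$, applied to $\operatorname{clip}(2w)$, therefore *restores* codewords of $\Phi$ in one step. By this we mean that, for any prescribed $\gamma>0$, it takes $\rho$-close inputs to $\gamma$-close outputs, with gain and noise level depending only on $\gamma$.

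DFA states will be identified with matrices $q\in\mathbb F_2^{r\times r}$ and stored as
$$Y_q(x,y)=(-1)^{x^{\mathsf T}qy},\qquad x,y\in\mathbb F_2^r.$$

**Lemma 3.2.2** *Consider either the words $\chi_a$ or the words $Y_q$, with index set $X$, and fix a list of $p\le|X|$ positions. For each $\gamma>0$, a two-step program of width $C(\gamma)|X|\log(2|X|)$ takes any register $\rho$-close to such a word to a register $\gamma$-close to its listed entries. Gain and noise level depend only on $\gamma$.*

Proof: Each entry is the product of four entries whose positions are random and individually uniform. For $\chi_a(z)$, use $z_1,z_2,z_3$ and $z+z_1+z_2+z_3$. For $Y_q(x,y)$, use $\{x',x+x'\}\times\{y',y+y'\}$.

Draw $D$ such quadruples for each listed position. The first step computes the corresponding products of entries of $\operatorname{clip}(2w)$. The second clips twice their mean. The result is exact unless more than a quarter of the quadruples meet the exceptional set $E$, which has density at most $1/32$.

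For fixed $E$, these failures are independent and have probability at most $e^{-D/32}$. So the probability that some $E$ causes $\tau p$ failures is at most $2^{|X|+p}e^{-\tau pD/32}$. Take $\tau=\gamma^2/16$ and $pD$ of order $C(\gamma)|X|\log(2|X|)$. Then this probability is below $1/2$. By the Chernoff bound, with probability above $1/2$ each of the four position maps has density at most 2. Fix a choice with both properties. The exact run has error at most $2\sqrt\tau=\gamma/2$, and (3) finishes the proof. ∎

No continuous map can send every vector to a Hadamard word while fixing all Hadamard words. The next lemma avoids this obstruction by using many thresholds, of which at most one is undecided.

**Lemma 3.2.3** *For $J\ge2$ there is a two-step program, of width at most $J4^s$ and gain depending only on $J$, whose exact run maps any $u\in[-1,1]^{\mathbb F_2^s}$ to $J$ vectors. All but at most one of these are Hadamard words. If $\|u-\chi_a\|\le1/100$, all of them equal $\chi_a$.*

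Proof: Write $u=\sum_a\hat u_a\chi_a$. After one step that forms products, the following are available as averages:
$$\lambda=\mathbb E_{x,y}\,u(x)u(y)u(x+y)=\sum_a\hat u_a^3,\qquad g(y)=\mathbb E_x\,u(x)u(x+y)=\sum_a\hat u_a^2\chi_a(y).$$
If $\lambda\ge0.9$, then some $\hat u_a\ge0.9$, since $\sum_a\hat u_a^2\le1$. In that case $g\chi_a\ge0.81-0.19$ everywhere, and $\operatorname{clip}(2g)=\chi_a$.

For $1\le j\le J$, let $\theta_j=0.9+j/(20J)$ and $c_j=\operatorname{clip}(40J(\lambda-\theta_j))$. Output $j$ is
$$\tfrac12(1+c_j)\operatorname{clip}(2g)+\tfrac12(1-c_j)\chi_0.$$
At most one $c_j$ differs from $\pm1$. If $\|u-\chi_a\|\le1/100$, then $\hat u_a\ge0.99$ and $\lambda\ge0.97$, so every $c_j$ equals 1. ∎

### 3.3 Table Look-Up in Sublogarithmic Time

We need to apply a decoder with $2^\ell$ inputs in $O(\ell)$ steps. If a constant fraction of the data were lost in each step, the noise level would have to decrease with $\ell$. We arrange for the losses to form a geometric series instead.

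Consider $B$ *blocks* of $2^\ell$ *sites* each. Site $i$ carries a codeword $x_i\in\{\pm1\}^{2P}$ of $\Phi$. For a block $b$ and a position $j$, *row* $(b,j)$ is the string $(x_i(j))_{i\in b}$. Let $g$ be a Boolean function of $2^\ell$ bits. We say that $x=(x_i)$ has *value* $y\in\{\pm1\}^{2P}$ if, for all $b$ and $j$, the function $g$ equals $y_j$ on every string that differs from row $(b,j)$ in at most $1/8$ of its places.

**Lemma 3.3.1** *There are absolute constants $K,\nu,\rho_1>0$ with the following property. For all $B,\ell,P,g$ there is a program of gain $K$, with $O(\ell+1)$ steps and width $C(B,\ell)P$, such that every $\nu$-run starting $\rho_1$-close to an array with value $y$ ends $\rho$-close to $y$.*

Proof: *Processors.* Let $\mathcal I_t$ be the set of dyadic intervals of length $2^t$ within blocks, and put $s_t=12\cdot2^t$. For $0\le t\le\ell$, a *processor* of level $t$ is an element $\omega$ of $\Omega_t=\mathcal I_t^{s_t}\times\Lambda_t$. It consists of $s_t$ *slots*, each containing an interval, and a label from a finite set $\Lambda_t$. The set $\Lambda_0$ has one element.

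For each slot and each site $i$ in its interval, the processor holds an *estimate* of $x_i$. The $j$th bits of all its estimates form a string $a_t(\omega,j)$. The register of level $t$ is meant to contain the Hadamard words of all these strings.

Divide the slots of a processor of level $t+1$ into 24 groups of size $2^t$. Its label specifies the following data.

* For each slot, an order of the two halves of its interval. Taking all first halves or all second halves in a group gives 48 tuples in $\mathcal I_t^{2^t}$.
* For each tuple, three *parents* in $\Omega_t$. A parent is specified by $11\cdot2^t$ further intervals, a permutation of the resulting $s_t$ intervals, and a label in $\Lambda_t$.
* An index in $\{1,\dots,J\}$, for a constant $J$ chosen below.

Let $\Lambda_{t+1}$ be the full product of these choices. For a uniform processor, each of its 144 parents is then uniform in $\Omega_t$. The *ideal update* obtains each new estimate by applying $\mathrm{Dec}_1$ to the bitwise majority of the corresponding estimates of three parents.

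*Implementation.* The ideal string for $(\omega,j)$ depends on an absolutely bounded number of strings of level $t$. We form the tensor product of their words, apply Lemma 3.1.1, and then apply Lemma 3.2.3. The $J$ outputs go to the $J$ processors that differ only in their last index. The first three of these five steps have gain independent of $J$, by the uniformity of parents and Lemma 3.2.1(a).

Fix $0<\tau\le\min(1/12,\sigma/2)$ with $2\sqrt{24\tau}\le\rho/2$. We choose a small $\gamma$, then a large $J$, and then small $\nu$ and $\rho_1$. We claim that for every $\nu$-run there are strings $a_t(\omega,j)$ such that:

(i) the register of level $t$ is $\gamma$-close to their Hadamard words;

(ii) $a_{t+1}$ is the ideal update of $a_t$ for all but a fraction $\tau^4/32$ of the pairs $(\omega,j)$.

At level 0 we take all estimates to be correct. Each entry of their words is a product of at most 12 input entries, so one step gives (i).

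Now consider the exact five-step run from the actual register of level $t$. After three steps it is $C\gamma$-close to the ideal words, with $C$ independent of $J$. At most a fraction $(100C\gamma)^2\le\tau^4/32$ of the words are then farther than $1/100$ from their targets. After five steps, all but a fraction $1/J$ of the outputs are Hadamard words. Use these to define $a_{t+1}$, and define the remaining strings arbitrarily. Lemma 3.2.3 gives (ii). The actual register lies within $2/\sqrt J+C(J)\nu\le\gamma$ of the words of $a_{t+1}$, which gives (i).

*Propagation of errors.* Fix the run. From now on, probabilities refer only to uniform choices of processors, slots and sites.

Call an estimate of $x_i$ *wrong* if it differs from $x_i$ in more than a fraction $\tau$ of its bits. Call a processor *faulty* if it deviates from the ideal update for more than a fraction $\tau/2$ of the positions $j$. By (ii), at most a fraction $\tau^3/16$ of each level is faulty.

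If two of three parent estimates are not wrong, their majority has error fraction at most $2\tau$, and $\mathrm{Dec}_1$ reduces this to $\tau/2$. So a wrong estimate requires either a faulty processor or two wrong parent estimates.

Choose a processor of level $t$ and one of its slots, conditioned on that slot containing site $i$. Let $p_t(i)$ be the probability that the slot's estimate of $x_i$ is wrong, and let $\beta_t(i)$ be the probability that the processor is faulty.

At level $t+1$, the half containing $i$ lies in a tuple with $2^t-1$ other independent uniform intervals. Given these, the three parent estimates are wrong independently, with a common probability $\pi$ whose mean is $p_t(i)$. The random permutation makes the probability of a wrong parent estimate symmetric in the parent's $s_t-1$ other intervals. Hence (F2) gives $\operatorname{Var}\pi\le p_t(i)/12$, and
$$p_{t+1}(i)\le3\,\mathbb E\pi^2+\beta_{t+1}(i)\le3p_t(i)^2+\tfrac14p_t(i)+\beta_{t+1}(i).\tag{4}$$

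Similarly, average the indicator of being faulty over labels and slot permutations, and apply (F2) with one variable. As a function of a uniform site, $\beta_t$ has mean at most $\tau^3/16\le\tau/4$ and variance at most $\tau^3/(16s_t)$. By Chebyshev's inequality,
$$\Pr_i[\beta_t(i)>\tau/2]\le\tau/s_t.$$
These bounds sum to less than $\tau$, independently of $\ell$. For every remaining site, (4) and $p_0(i)=0$ give $p_t(i)\le\tau$ at all levels.

*Decoding.* At level $\ell$ each slot holds a whole block. The exceptional sites, the wrong estimates at other sites, and the errors in estimates that are not wrong together account for at most a fraction $3\tau$ of the stored bits. Thus at most a fraction $24\tau$ of the stored rows have error fraction above $1/8$.

Use Lemma 3.1.1 to evaluate $g$ on every stored row, and average over processors and slots. The result lies within $2\sqrt{24\tau}+C(\gamma+\nu)\le\rho$ of $y$, where $C$ is again independent of $J$. Finally, the sets $\Omega_t$ and the word lengths are bounded in terms of $B$ and $\ell$ alone. ∎

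**Lemma 3.3.2** *There are absolute constants $K,\nu>0$ with the following property. For every $\eta>0$ and all large $n$, there are $r=O(\sqrt{\log n})$ with $2^{r^2}\ge n$ and $L\le\eta\log_2n$ such that every table $T:\mathbb F_2^{r\times r}\to\{\pm1\}^P$ has a program of gain $K$, with $L$ steps and width at most $Pn^{1/2+\eta}$. Every $\nu$-run of this program starting $\rho$-close to $Y_q$ ends $\rho$-close to $T(q)$.*

Proof: *The code.* Let $d$ be a large power of two and let $\mathbb F=\mathbb F_{2^d}$. Choose $G\subseteq\mathbb F$ of size $2^d/(4d)$, so that $|G^d|=2^\kappa$ with $\kappa=d^2-d\log_2(4d)$. A binary message indexed by $G^d$ extends to a unique polynomial $f$ on $\mathbb F^d$ with individual degrees below $|G|$. Its total degree is below $2^d/4$. Encode the message by
$$\big(\operatorname{Tr}(yf(x))\big)_{x\in\mathbb F^d,\ y\in\mathbb F},\tag{5}$$
where Tr is the trace to $\mathbb F_2$. This encoding is $\mathbb F_2$-linear and has length $2^{d^2+d}$.

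We define a code $E_l$ for lists of $2^{\kappa l}$ strings of length $P$. Put $E_0=\Phi$. For $l\ge1$, split the list into $2^\kappa$ sublists and write their $E_{l-1}$-encodings as the columns of a matrix. Apply (5) to each row, and then apply $\Phi$ to the whole matrix. By linearity, every column obtained from (5) is a codeword of $\Phi$. The length of $E_l$ is $2P\,2^{(d^2+d+1)l}$.

*Selecting a sublist.* Suppose a register is $\rho$-close to an $E_l$-encoding, and a sufficiently accurate copy of $\chi_v$ specifies a sublist $v\in G^d\cong\mathbb F_2^\kappa$. Restore the register and keep the message part of $\Phi$.

Fix a set $\mathbb F'$ of $2^{d-1}$ nonzero field elements. Take one block for each $b\in\mathbb F^d$, with sites $(t,y)\in\mathbb F'\times\mathbb F$, and place column $(v+tb,y)$ at site $(t,y)$ of block $b$. For each $v$ this rearrangement preserves the uniform distribution, so Lemma 3.1.2 performs it with bounded gain.

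Each row now encodes the univariate polynomial $f(v+tb)$, of degree below $2^d/4$. Distinct polynomials of such degree differ on more than half of $\mathbb F'$, so their rows differ in more than a quarter of the places. Let $g$ decode to the nearest such polynomial and return its value at 0, with an arbitrary answer if that value is not in $\mathbb F_2$. The value of the array is then the $E_{l-1}$-encoding of sublist $v$.

Lemma 3.3.1 applies with $\ell=2d-1$. It yields a register $\rho$-close to that encoding in $O(d)$ steps. By (3), the accuracies needed to meet its hypothesis are absolute constants.

*The look-up.* Let $r$ be the least multiple of $2\kappa$ with $r^2\ge\log_2n$. Let $u$ consist of the first $r/2$ rows of $q$, and cut the other rows into $l=r^2/(2\kappa)$ digits of $\kappa$ bits. Keep $Y_q$ available by restoring it every two steps with Lemma 3.2.2. The Hadamard word of a row or digit is a list of entries of $Y_q$, so the same lemma supplies it when needed.

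Build $\chi_u$ by tensoring in one row at a time, restoring after each product. Use Lemma 3.1.1 to map $\chi_u$ to the $E_l$-encoding of the list $T(u,\cdot)$. Select sublists according to the $l$ digits. Finally, restore $\Phi(T(q))$ and keep its message part.

This takes $O(r+dr^2/\kappa)$ steps, a number independent of the table. Since $r^2=(1+o(1))\log_2n$, the width is at most
$$P\,n^{(d^2+d+1)/(2\kappa)+o(1)}.$$
As $d\to\infty$, we have $d/\kappa\to0$ and $(d^2+d+1)/\kappa\to1$. Choose $d$ large in terms of $\eta$. Neither the gain nor the noise level depends on $d$. ∎

### 3.4 Real-Time Dynamics

**Lemma 3.4.1** *There is an absolute constant $c_0$ with the following property. Let an $n$-state automaton have an alphabet $\Gamma$ containing a blank letter that fixes all states, and an output map $\phi:Q\to\{\pm1\}^b$. There is a program of $c_0$ steps and width $n^{1/2+o(1)}$, called a round, with gain $K$ and noise level $\nu$ depending only on $|\Gamma|$ and $b$, which behaves as follows.*

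*Start from suitable registers and repeat the round, supplying each time a register $\nu$-close to $\chi_\alpha$ for the next letter $\alpha$. Initially and after each round of any $\nu$-run, a designated register is entrywise within $1/4$ of $\phi(q)$, where $q$ is the current state.*

Proof: *Look-ahead.* Put $A_0(q)=(1)$. To form $A_l(q)$, list for each $\alpha\in\Gamma$ the string $A_{l-1}(\delta(q,\alpha))$ and $b$ constant strings of the same length, which carry the bits of $\phi(\delta(q,\alpha))$. Apply $\Phi$ to the concatenation. The length of $A_l$ is $(2|\Gamma|(b+1))^l$.

A *descent* along $\alpha$ restores this codeword and restricts to the part for $\alpha$. In two steps it takes a register $\rho$-close to $A_l(q)$ to one $\rho$-close to $A_{l-1}(\delta(q,\alpha))$. It also gives the output bits to within $1/8$. Its gain and noise level depend only on $|\Gamma|$ and $b$.

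*Schedule.* Fix $\eta$, take $L$ from Lemma 3.3.2, and divide the input into epochs of $L$ letters. For the moment, let a noiseless control choose the steps. It remembers the position in the current epoch and the letters of the current and previous epochs, so it has at most $L|\Gamma|^{2L}$ states.

Let $z_e$ be the automaton state at the start of epoch $e$. At that time we maintain registers $\rho$-close to
$$Y_{z_{e-1}},\qquad A_{3L}(z_{e-1}),\qquad A_L(z_e).\tag{6}$$
Initially we imagine a previous epoch of blanks. Let $\omega$ be the string read in epoch $e-1$. During epoch $e$, three tasks run in parallel.

1. Two look-ups, advancing one step per letter, apply the tables $q\mapsto Y_{\delta(q,\omega)}$ and $q\mapsto A_{3L}(\delta(q,\omega))$ to the first register. They produce $Y_{z_e}$ and $A_{3L}(z_e)$.
2. The second register makes two descents per letter, along $\omega$ followed by the current epoch. At the $i$th letter the required letters are known, since $2i\le L+i$. This produces $A_L(z_{e+1})$.
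3. The third register descends along the incoming letters and supplies the outputs.

Thus (6) is maintained with four steps per letter. Idle steps merely multiply the noise in a look-up by four. The width is $n^{1/2+O(\eta)}$.

*Removing the control.* Give all data registers the same length, and store the control state $c$ in a further register $\gamma$-close to $\chi_c$. Begin a round by forming $\chi_c\otimes\chi_\alpha$. For each of the four controlled steps, Lemma 3.1.2 computes the arguments $v_i$ in (2), and also the truth table of $f$ as constant vectors. One more step evaluates $f$. The same lemma produces the word of the next control state, which Lemma 3.2.2 restores to accuracy $\gamma$. The output register is read off by averaging.

By (3), each simulated step has error at most $C(\gamma+\nu)$, and so does the new control word before its restoration. Here $C$ depends only on $|\Gamma|$ and $b$. For small $\gamma$ and $\nu$, the data registers therefore follow an admissible run of the controlled program.

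The number of steps in a round is absolute. The width has grown by a factor polynomial in the number of control states, so it is still $n^{1/2+O(\eta)}$. Since $K$ and $\nu$ do not depend on $\eta$, we may let $\eta$ tend to zero slowly with $n$. Small automata are covered by adding unreachable states. ∎

### 3.5 From Programs to Networks

A *layer* is a map $w\mapsto\operatorname{clip}(Aw+b)$. To obtain a single weight strength, we first make all matrix entries small.

**Lemma 3.5.1** *For all $K,\gamma>0$ there is $K'$ such that the following holds for large $p$. Every layer on $[-1,1]^p$ with $\|A\|,\|b\|\le K$ is uniformly $\gamma$-close to a composition of two layers with at most $K'p$ intermediate units, norms at most $K'$, and matrix entries of size at most $K'\sqrt{(\log p)/p}$.*

Proof: Let $J$ be a large constant, let $Z$ be a $Jp\times p$ matrix with independent random entries $\pm p^{-1/2}$, and put $Z^*=Z^{\mathsf T}/J$. With probability tending to 1, the following hold.

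* By (F1), $\|Z^*Z-I\|\le C/\sqrt J$ and $\|Z\|=\|Z^*\|\le2$.
* By (F1) and a union bound over at most $(eJ)^p$ choices, every submatrix of $p$ rows has largest singular value at most $C\sqrt{\log J}$.
* By Hoeffding's bound, the entries of $AZ^{\mathsf T}$ have size at most $CK\sqrt{(\log p)/p}$, because the rows of $A$ have Euclidean length at most $K$.

For $w\in[-1,1]^p$, at most $p$ entries of $Zw$ exceed $2\sqrt J$ in size. Truncating them changes $Zw$ by at most $C\sqrt{(\log J)/J}$ in norm. So the layers $u=\operatorname{clip}(Zw/(2\sqrt J))$ and $\operatorname{clip}(2\sqrt J\,AZ^*u+b)$ have the required properties when $J$ is large. ∎

**Lemma 3.5.2** *For each $m$ there are $K,\nu>0$ such that every DFA with $n$ states and $m$ symbols has a recurrence $w^{t+1}=\operatorname{clip}(A_kw^t+b_k)$, driven by the input symbols $a_k$, on $N_0\le n^{1/2+o(1)}$ units, with these properties:*

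*(a) $\|A_k\|,\|b_k\|\le K$, and the entries of $A_k$ have size at most $K\sqrt{(\log N_0)/N_0}$;*

*(b) there are an initial vector and sets $G_1,\dots,G_m$ of at least $N_0/K$ units each such that, in every $\nu$-run, the mean of $w^t$ over $G_k$ is at least $1/2$ if the input so far followed by $a_k$ is accepted, and at most $-1/2$ otherwise.*

Proof: Add a blank symbol, and regard the input as preceded by blanks. Put $D=6c_0$. Let $\Gamma$ consist of all strings of $D$ symbols, and let $\phi(q)$ record acceptance from $q$ for all strings of $D+3$ symbols. Apply Lemma 3.4.1, and let $p$ be the width. This is not circular, since $c_0$ is absolute.

By (F3), three layers approximate a step to any fixed accuracy: one computes the $v_i$, and two approximate $f$. Pad them to a common size $O(p)$ and apply Lemma 3.5.1. A round becomes $D$ layers. Arrange these in a ring of banks $B_0,\dots,B_{D-1}$, each feeding the next.

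Let $\beta_t$ denote the last $D$ symbols at time $t$, and let $q_t$ denote the DFA state, with $q_t=R$ for $t\le0$. The ring receives $\chi_{\beta_t}$ at time $t$. It thus performs $D$ interleaved simulations, one for each residue of $t$ modulo $D$. Initialize $B_l$ with the result of the first $l$ layers of a blank round. Then $B_0$ displays $\phi(q_{t-D})$ at every time $t\ge0$.

We add a bounded number of bits, each stored in $p$ equal units. Let $a$ be the symbol read between times $t$ and $t+1$.

* Bits $u_\beta$ indicate that $\beta_t=\beta$, and further bits hold $\chi_{\beta_t}$. Given $a$, each new value is a disjunction of old bits $u_\beta$.
* For $\omega\in\Sigma^2$, the new bit $g_{\beta,\omega}$ is the conjunction of $u_\beta$ and the displayed output bit for the string $\beta a\omega$.
* The new bit stored in $G_k$ is the disjunction over $\beta$ of the old bits $g_{\beta,aa_k}$.

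Initialize these bits with their values after a history of blanks. At time $t+1$, the disjunction of the $g_{\beta,\omega}$ over $\beta$ states that $\delta(q_{t+1},\omega)\in F$. So $G_k$ holds the required answer.

One layer of bounded gain computes each of these bits exactly from averages that are within $1/3$ of the true bits. Its matrix entries are $O(1/p)$, and the symbol $a$ selects the matrix. There are boundedly many banks, each of size $\Theta(p)$. This gives (a), and it shows that noise $\nu$ on the whole vector is $O(\nu)$ on each bank. For sufficiently accurate approximations and small $\nu$, the ring follows runs allowed by Lemma 3.4.1, which gives (b). ∎

### 3.6 Network Stability

**Definition 3.6.1** *A network is an $\varepsilon$-stable encoding of a DFA if it classifies every string as the DFA does, for every sequence of perturbations in (1) with $\|e^t\|\le\varepsilon$ for all $t$.*

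**Theorem 3.6.1** *For each $m$ there is $\varepsilon>0$ such that the following holds. For every DFA with $n$ states and $m$ symbols there are a number*
$$N\le n^{1/2+o(1)},$$
*matrices $U_1,\dots,U_m\in\{-1,0,1\}^{N\times N}$ and an initial state such that, for every $H\ge N^{-1/2}$, the network with weights $W_{ijk}=H(U_k)_{ij}$ and biases $-H/2$ is an $\varepsilon$-stable encoding of the DFA. For $H=N^{-1/2}$, the spectral norms of the weight matrices are bounded in terms of $m$ alone.*

Proof: Take the recurrence of Lemma 3.5.2. Constants in this proof depend only on $m$, and $\varepsilon$ will be chosen small. Let $J$ be the least even integer above $C_1\varepsilon^{-2}\log N_0$, for a large constant $C_1$. The network has $J$ neurons $(i,j)$ for each unit $i$, a further $JN_0$ *reference* neurons, and the output neuron. Thus $N=2JN_0+1$.

For a network state $S$, let $\bar S_i$ be the mean of the $S_{(i,j)}$ over $j$, put $w_i=2\bar S_i-1$, and let $c$ be the mean of the reference neurons. Initially set $S_{(i,j)}=(1+w_i^0)/2$, set the reference neurons to 1, and set the output neuron to 1 or 0 according to whether $R\in F$.

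*Weights.* Put $\theta_j=-1+(2j-1)/J$ for $1\le j\le J$. Define a linear map $V_k$ by
$$(V_kS)_{(i,j)}=\big(A_k(2\bar S-c\mathbf 1)\big)_i+(b_{k,i}-\theta_j)\,c,$$
and let $V_kS$ equal $c$ at every reference neuron. Then $\|V_k\|\le C$.

The entries of $A_k\mathbf1$ and $b_k$ have size at most $K\sqrt{N_0}$. Together with Lemma 3.5.2(a), this bounds the entries of $V_k$ by
$$\frac CJ\sqrt{\frac{\log N_0}{N_0}}\le\mu,\qquad\text{where }\mu=\frac{\varepsilon}{\sqrt N}.$$
Round the entries independently and without bias to $\{-\mu,0,\mu\}$. By (F1), some outcome $\mu U_k$ satisfies $\|\mu U_k-V_k\|\le C\varepsilon$. This defines all rows of $U_k$ except the output row. That row has $+1$ on the $J|G_k|$ neurons belonging to $G_k$, has $-1$ on $J|G_k|/2$ reference neurons, and is zero elsewhere.

*Dynamics.* We show by induction that $c\ge1-\varepsilon$ and that $w$ follows a $\nu$-run. The net inputs to the neurons other than the output are $(H/\mu)z$, where
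$$z=\mu U_k(S+e)-\tfrac\mu2\mathbf1,\qquad H/\mu\ge1/\varepsilon.$$
Let $z^*$ equal $(A_kw+b_k)_i-\theta_j$ at $(i,j)$, and 1 at the reference neurons. The induction hypothesis gives $\|z-z^*\|\le C\varepsilon$.

All but a fraction $C\varepsilon^2$ of the reference neurons have $z\ge1/2$. So the new value of $1-c$ is at most $C\varepsilon^2+e^{-1/(2\varepsilon)}\le\varepsilon$.

Among the neurons $(i,j)$, at most a fraction $C\varepsilon$ have $|z-z^*|>\sqrt\varepsilon$, and at most a fraction $2\sqrt\varepsilon+1/J$ have $|z^*|<2\sqrt\varepsilon$. Each of the others takes a value within $e^{-1/\sqrt\varepsilon}$ of the indicator of $z^*>0$. For every real $x$,
$$\Big|\frac2J\,\#\{j:\theta_j<x\}-1-\operatorname{clip}(x)\Big|\le\frac1J.$$
Hence the new $w$ differs from $\operatorname{clip}(A_kw+b_k)$ by $O(\sqrt\varepsilon)$ in mean absolute value, and so by $O(\varepsilon^{1/4})\le\nu$ in norm. This completes the induction.

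*Classification.* Let $y$ be the mean of $w$ over $G_k$. Both sets of neurons read by the output neuron have size $\Omega(N)$. On symbol $a_k$, its net input is therefore
$$H\Big(\frac{J|G_k|}2\big(y+O(\varepsilon)\big)-\frac12\Big).$$
By Lemma 3.5.2(b), this has the correct sign.

Finally, the rows of $N^{-1/2}U_k$ other than the output row form a matrix of spectral norm at most $C/\varepsilon$. The output row has Euclidean length at most 1. ∎

**Corollary 3.6.1** *With $H=1$, the constructed network and the DFA accept the same language. This remains true if, before each update, an adversary either changes every neuron by at most $\varepsilon$ or overwrites any $\lfloor\varepsilon^2N\rfloor$ neurons with arbitrary values in $[0,1]$.*

Proof: In both cases $\|e^t\|\le\varepsilon$. ∎

## 4 SCALING ISSUES

### 4.1 Network Size

Real weights can store unlimited information, so their number alone does not bound the capacity of a network. Stability lets us round the neurons and then count sign patterns, as is done for hard-limiting networks.

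**Theorem 4.1.1** *Fix $m\ge2$ and $\varepsilon>0$. For all large $n$, some DFA with at most $n$ states requires $\Omega(\sqrt n/\log n)$ neurons in every $\varepsilon$-stable encoding, even with arbitrary real weights and biases.*

Proof: Put $T=\lfloor\log_2n\rfloor-1$. Each subset of $\{a_1,a_2\}^T$ is the language of a DFA with at most $2^{T+1}\le n$ states. We count the subsets that can be stably encoded with $N\le n$ neurons.

Let $G=\lceil1/\varepsilon\rceil$, and let the adversary round every neuron up to a multiple of $1/(2G)$. The rounded states determine acceptance. There are at most $(2G+1)^N$ rounded initial states.

Suppose the rounded states after all strings of length $t-1$ are given. Those after strings of length $t\le T$ are determined by at most $nGN$ tests. Each test asks whether an affine function of the $2N^2+N\le3N^2$ relevant parameters is positive. By Sauer's lemma, $s$ such tests in $p$ variables have at most $(s+1)^p$ joint outcomes. So at most
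$$(2G+1)^N(nGN+1)^{3N^2T}$$
subsets occur. If every subset can be encoded with at most $N$ neurons, then $n/4<2^T=O(N^2\log^2n)$. ∎

For $m\ge2$ and every sufficiently small fixed $\varepsilon$, the worst-case size of an $\varepsilon$-stable encoding is therefore $n^{1/2+o(1)}$.

### 4.2 Alphabet Size

**Theorem 4.2.1** *For each $m\ge2$, some DFA with $m$ symbols has no $\varepsilon$-stable encoding of any size with $\varepsilon\ge1/(2\sqrt m)$.*

Proof: Choose distinct strings $x_s$ of equal length for $s\in\{\pm1\}^m$, and consider the finite language $\{x_sa_k:s_k=1\}$. Let $S(s)$ be the unperturbed network state after $x_s$, and put $d_k=\mathbb E_s[s_kS(s)]$. Bessel's inequality gives
$$\sum_k\|d_k\|^2\le\mathbb E_s\|S(s)-\tfrac12\mathbf1\|^2\le\tfrac14.$$
Choose $k$ with $\|d_k\|\le1/(2\sqrt m)$, and perturb $S(s)$ by $-s_kd_k$ before $a_k$ is read. The net input $f$ of the output neuron is affine, so $\mathbb E_s[s_kf(S(s)-s_kd_k)]=0$. Correct classification would make every term nonnegative and half of the terms positive, a contradiction. ∎

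## 5 CONCLUSION

For a fixed alphabet, we have reduced the $n+1$ neurons of [Omlin and Giles, 1996a] to $n^{1/2+o(1)}$ within the same architecture and weight alphabet. The weight strength no longer limits the size of the DFA, and stability holds against perturbations of constant size at every update. The exponent cannot be lowered.

These gains have a cost. The network may have $n^{1+o(1)}$ nonzero weights and large fan-out, whereas the original construction has at most $3mn$ weights and fan-out $3m$. DFA states are represented by distributed codes and cannot be read from single neurons. The result is also asymptotic: our $\varepsilon$ is very small, the $o(1)$ term decays slowly, and we say nothing about training. It remains open whether $\sqrt n\,(\log n)^{O(1)}$ neurons suffice at a constant noise level.
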